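# Optimal Ranking from Pairwise Comparisons in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many applications must rank $n$ objects from a sparse, passively collected set of noisy comparisons. Counting wins and losses requires no coordination, and Wauthier, Jordan and Jojic showed that it misorders an $O(\eta)$ fraction of pairs given $O(n/\eta^2)$ comparisons. Centralized estimators need only $O(n/\eta)$. In this paper we determine the tradeoff between these extremes. If objects compute their scores in $r$ rounds of local computation, then $\Theta(n/\eta^{2^r/(2^r-1)})$ comparisons are necessary and sufficient, with constants independent of $r$. Reaching $O(n/\eta)$ therefore takes $\log_2\log(1/\eta)\pm O(1)$ rounds. We also give matching bounds on the largest displacement. A second round lowers the cost of placing every object within $\nu n$ of its position from $\Theta(n\log(n)/\nu^2)$ to $\Theta(n\log(n)/\nu)$ comparisons. One nearly linear time algorithm attains all these rates. Finally, for each fixed $r$ we find the exact leading constant of the optimal Kendall tau risk.

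## 1. Introduction

Comparisons such as game results or purchase decisions usually arrive without being requested, cover few of the possible pairs, and are sometimes wrong. They also tend to be stored in scattered places: each player knows its own results and can contact its opponents. It is then attractive to let every object compute its own score, and to sort the scores at the end.

Wauthier et al. (2013) analyzed the simplest such method. Their Balanced Rank Estimation (BRE) scores an object by the difference between its losses and wins. Suppose that an object takes part in about $m$ comparisons, each correct with probability $p$. Their main theorem shows that $m=O(1/((2p-1)^2\eta^2))$ suffices for an expected fraction $\eta/2$ of inverted pairs. Later work showed that centralized estimators can replace $\eta^2$ by $\eta$ (Mao et al., 2018). This leaves open how much of the improvement is available to decentralized methods, and how far information must travel to obtain it.

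We answer both questions for sparse comparison graphs. With $M=(2p-1)^2m$, the smallest fraction of inversions achievable in $r$ rounds has order $M^{-(1-2^{-r})}$. The guarantee for BRE is the case $r=1$. The lower bound allows unlimited computation and unlimited message sizes, while the upper bound sends one short message in each direction per comparison. We prove a similar characterization for the largest displacement, and compute the optimal Kendall tau constant for every fixed $r$ and $p$.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives the lower bound. Section 5 analyzes two algorithms that match it, one in order and one in the leading constant. Section 6 treats distributed and online use, and Section 7 concludes. Full proofs are in the supplementary material that follows the references.

## 2. Preliminaries

We use the model of Wauthier et al. (2013). Object $j$ has position $\pi^*(j)$ in an unknown permutation $\pi^*\in S_n$. Each pair is measured at most once, independently with probability $m/n$, where $m$ may depend on $n$. The measured pairs form a graph $G$. A measured pair returns $y_{ij}=-y_{ji}\in\{\pm1\}$, which independently equals $\operatorname{sgn}(\pi^*(j)-\pi^*(i))$ with probability $p\in(1/2,1]$. We take $p$ and $m$ to be known.

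A prediction $\hat\pi$ is judged in two ways. The Kendall tau distance $\operatorname{inv}(\hat\pi)$ counts the pairs that $\hat\pi$ and $\pi^*$ order differently. The largest displacement is $\max_j|\hat\pi(j)-\pi^*(j)|$.

The *$r$-view* of object $j$ consists of the measured comparisons that have an endpoint within distance $r-1$ of $j$ in $G$. An *$r$-round algorithm* gives each object a score that depends only on its $r$-view, on $G$, and on a shared random seed. It then sorts the scores, using the seed to break ties. This covers every procedure in which objects first read their own comparisons and then exchange messages with their neighbors $r-1$ times, as in the model of Linial (1992).

Our results are stated in terms of
$$\theta=2p-1,\qquad M=\theta^2m,\qquad \varepsilon_r=M^{-(1-2^{-r})},\qquad \nu_r=\min\Big\{1,\ \varepsilon_r\sqrt{\log n}+\frac{\log n}{M}\Big\}.$$
We assume $M\ge1$, so that
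$$\varepsilon_0=1,\qquad \varepsilon_{r+1}^2=\varepsilon_r/M,\qquad 1/M\le\varepsilon_r\le1. \tag{1}$$
Unless stated otherwise, $c$, $C$ and $n_0$ are positive absolute constants whose values may change.

## 3. Related Research

When all pairs can be compared, Braverman and Mossel (2008) obtain $O(n)$ inversions and $O(\log n)$ displacement in polynomial time for fixed $p$. For random subsets, Mao et al. (2018) show that the minimax Kendall tau risk has order $n^2/M$, for $p$ bounded away from one and in a model allowing pair-dependent accuracies of at least $p$. Their efficient algorithm runs $\log\log n$ centralized stages. Its analysis assumes sampling with replacement and $m\gtrsim\log n$, and loses a factor $\log n\log\log n$. Graf et al. (2024) handle more general noise in polynomial time, also with polylogarithmic losses. Neither efficient guarantee is informative for constant $m$. Kunisky et al. (2024a; 2024b) give recovery thresholds and the leading-order error of ranking by wins under a weak signal.

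Our first algorithm takes from Mao et al. the idea of using fresh comparisons against a shrinking set of close competitors. The square-root recursion in (1) is implicit, up to logarithms, in their upper bound. Our update rule is a form of the smoothed maximum score estimator of Horowitz (1992). Our second algorithm is the belief propagation method of Cantwell and Moore (2022), stopped after $r$ steps. They derive it by the cavity method and evaluate it numerically. Our contribution to it is the error analysis.

Reducing local inference to a problem on a random tree is a standard technique (e.g., Montanari, 2015). Baranwal (2026) studies the value of depth for classifying nodes of sparse graphs. Rounds have also been studied for *active* comparison problems (Valiant, 1975; Braverman et al., 2016), where exponents involving $2^r-1$ are familiar. In that setting each round requests new comparisons, whereas here the data are fixed in advance. We know of no earlier round-dependent lower bound for ranking from passive comparisons.

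**One-round ranking.** The benchmarks for this paper are three results of Wauthier et al. (2013). Their Theorem 4.1 gives $\mathbb E\operatorname{inv}(\hat\pi)\le C\varepsilon_1\binom n2$ for BRE. Their Theorem 4.2 gives displacement $\nu n$ when $m$ has order $\log(n)/(\theta^2\nu^2)$. Their Theorem 4.6 concerns an unbalanced variant (URE). For $p=1$ and $m$ of order $\log(n)/\nu$, it gives displacement $4\nu n$ for the top $\nu n$ objects, increasing to $4\sqrt\nu\, n$ at the bottom.

## 4. A Lower Bound

We first show what no $r$-round algorithm can do.

**Theorem 4.1.** *Let $r\ge1$, $n\ge n_0$ and $(2m)^r\le n^{1/8}$, and let $\pi^*$ be uniformly random. Every $r$-round algorithm satisfies*
$$\mathbb E\operatorname{inv}(\hat\pi)\ge c\,\varepsilon_r\binom n2,\qquad \mathbb P\Big(\max_j|\hat\pi(j)-\pi^*(j)|\ge c\,\nu_rn\Big)\ge1-o(1),$$
*where $o(1)$ depends only on $n$. This remains true if all scores may also depend on a common string of $\lfloor n^{1/10}\rfloor$ bits, chosen with knowledge of the data and of $\pi^*$.*

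In outline, we generate $\pi^*$ by giving the objects independent uniform positions in $[0,1]$. An $r$-view then resembles a Poisson tree of depth $r$. Let $I_r(x)$ be the Fisher information that this tree carries about the position $x$ of its root. A comparison is very informative about $x$ only if the opponent's posterior density is large at $x$. A high peak in that density requires a steep slope, and the slope is controlled by the Fisher information one level down. This leads to the following bound, whose constant does not grow with depth.

**Lemma 4.2.** *For all $r\ge0$ and $x\in(0,1)$,*
$$I_r(x)\le\frac{64}{\varepsilon_r^2\min(x,1-x)}.$$

The theorem follows by testing the order of many disjoint pairs of nearby objects (Supplement A).

## 5. Two Local Algorithms

### 5.1. Windowed Rank Estimation

The first algorithm starts from BRE. In each later round, an object moves its score to the point where its wins and losses against nearby opponents balance.

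Let $A$ and then $M_0$ be sufficiently large absolute constants. If $M<M_0$, any output meets the guarantees below. Otherwise we replace $r$ by $\min(r,\lceil\log_2\log_2M\rceil)$, which changes $\varepsilon_r$ by a factor of at most two. For $t=1,\dots,r$ define
$$\alpha_t=2^{t-r-1},\qquad h_t=\sqrt{\frac{w_t}{\alpha_tM}},\qquad\text{where } w_1=1\text{ and } w_t=A^{r-t+2}h_{t-1}\text{ for }t\ge2 .$$
Here $w_t$ is the window width and $h_t$ is the target accuracy. Let $K_t(v)=\max(0,1-|v|/w_t)$ and $\Psi_t(v)=\int_0^vK_t$.

> **Windowed Rank Estimation (WRE):** Independently assign each measured comparison to round $t$ with probability $\alpha_t$, and discard it with the remaining probability. Let $N_t(j)$ be the opponents of $j$ in round $t$.
>
> In round 1, let $z_j^1$ be $\frac12+\frac{1}{2\theta\alpha_1m}\sum_{i\in N_1(j)}y_{ij}$, clipped to $[0,1]$.
>
> In round $t\ge2$, let $z_j^t$ be the smallest maximizer over $u\in h_t\mathbb Z\cap[-\frac14,\frac54]$ of
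> $$S_j(u)=\sum_{i\in N_t(j)}\Big[y_{ij}\Psi_t(u-z_i^{t-1})+\theta\Psi_t(u-z_i^{t-1}+1)-\theta\Psi_t(u-z_i^{t-1}-1)\Big].$$
> Output the ordering $\hat\pi$ of the scores $z_j^r$.

The last two terms of $S_j$ place a virtual copy of the list on either side of the real one. This removes boundary effects at the top and bottom.

**Theorem 5.1.** *For all $r\ge1$, $n\ge n_0$, $m\le\sqrt n$ and $\pi^*$, WRE satisfies*
$$\mathbb E\operatorname{inv}(\hat\pi)\le C\varepsilon_r\binom n2,\qquad \mathbb P\Big(\max_j|\hat\pi(j)-\pi^*(j)|\le C\nu_rn\Big)\ge1-n^{-3}.$$

The main difficulty is bias. The errors inherited from round $t-1$ can be far larger than $h_t$, and they need not average to zero. We show that their systematic part is only a smooth increasing distortion of the score axis, which does not affect the ordering.

To state this, let $x_j=(\pi^*(j)-\frac12)/n$. Let $\mathcal F_t$ record the comparisons assigned to rounds $1,\dots,t$, with their rounds and outcomes. Put $\tau_t(v)=\min(v^2/h_t^2,\ \alpha_tMv)$.

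**Lemma 5.2.** *There are absolute constants $C_0,c_0$ with the following property. For each $t\le r$ there are an event $E_t\in\mathcal F_{t-1}$ of probability at least $1-tn^{-5}$ and an $\mathcal F_{t-1}$-measurable function $g_t:\mathbb R\to\mathbb R$ such that, on $E_t$:*

1. *$g_t(x)-x$ has period one, and its absolute value and Lipschitz constant are at most $A^{-(r-t+1)}$;*
2. *$\mathbb P(|z_j^t-g_t(x_j)|\ge v\mid\mathcal F_{t-1})\le C_0e^{-c_0\tau_t(v)}$ for all $j$ and $v\ge0$.*

A factor lost in round $t$ enters $h_r$ only to the power $2^{-(r-t+1)}$. The sample splitting and the wide early windows therefore cost only a constant in total (Supplement B).

Theorems 4.1 and 5.1 together give the sample complexities. The necessity claims below also exclude $M<1$, since an algorithm can always discard comparisons.

**Corollary 5.3.** *Fix $p$ and $r$, fix $\eta$ and $\nu$ below a small absolute constant, and let $n\to\infty$. For $r$-round algorithms, in the worst case over $\pi^*$:*

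1. *the least $m$ that permits $\mathbb E\operatorname{inv}(\hat\pi)\le\frac\eta2\binom n2$ is $\Theta(\theta^{-2}\eta^{-2^r/(2^r-1)})$;*
2. *the least $m$ that permits displacement at most $\nu n$ with probability tending to one is $\Theta(\theta^{-2}\nu^{-2}\log n)$ for $r=1$, and $\Theta(\theta^{-2}\nu^{-1}\log n)$ for $r\ge2$.*

*All implied constants are absolute.*

### 5.2. Posterior Rank Estimation

To obtain the best constant, objects exchange distribution functions on $[0,1]$, following Cantwell and Moore (2022).

> **Posterior Rank Estimation (PRE):** Set $F^0_{i\to j}(x)=x$. For $1\le t<r$, let $F^t_{j\to k}$ have density proportional to
> $$\prod_{i\ne k}\big(1+\theta y_{ij}(2F^{t-1}_{i\to j}(x)-1)\big),$$
> where $i$ ranges over the neighbors of $j$. In round $r$, form the same density using all neighbors of $j$, and use its mean as the score. Sort the scores, with random tie-breaking.

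Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
$$V(x)=(1-p+\theta x)(p-\theta x),\qquad J=\int_{\mathbb R}\frac{\phi(v)^2}{V(\Phi(v))}\,dv,$$
$$\kappa_r(p)=\frac{2}{\sqrt\pi}\,J^{-(1-2^{1-r})}\int_0^1V(x)^{2^{-r}}dx .$$

**Theorem 5.4.** *Fix $p\in(1/2,1]$ and $r\ge1$, and let $m,n\to\infty$ with $(2m)^r\le n^{1/8}$. Then*
$$\inf_{r\text{-round algorithms}}\ \max_{\pi^*}\ \mathbb E\operatorname{inv}(\hat\pi)=(\kappa_r(p)+o(1))\,\varepsilon_r\binom n2,$$
*and PRE attains this asymptotic value.*

The proof (Supplement C) shows inductively that the posterior of an object at $x$ is asymptotically normal with standard deviation $\sigma_r(x)$, where
$$\sigma_1(x)^2=\frac{V(x)}M,\qquad \sigma_{r+1}(x)^2=\frac{\sigma_r(x)}{MJ}. \tag{2}$$
Two objects at distance $|u|\sigma_r(x)$ are then inverted with probability tending to $\Phi(-|u|/\sqrt2)$. Integrating over $u$ and $x$ gives $\kappa_r(p)$. For example, $\kappa_1(1)=\sqrt\pi/4$.

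**Discussion.** The $\eta^{-2}$ dependence of BRE is optimal for one round. Further rounds lower it to $\eta^{-4/3}$, $\eta^{-8/7}$, and so on. Since $\varepsilon_r=M^{2^{-r}}/M$, in the range of Theorem 4.1 the centralized rate $O(n^2/M)$ is reached exactly when $r\ge\log_2\log M-O(1)$.

Uniform recovery saturates sooner. If $M\le\log^2n$, then $\nu_r$ has the same order for all $r\ge2$. With the order of sample size that URE uses to place the top $\nu n$ objects within $O(\nu n)$, two rounds of WRE place every object that accurately.

## 6. Extensions

WRE is cheap to distribute. Once a comparison has been assigned to a round, its endpoints exchange scores at most once, using $O(\log m)$ bits. Each $S_j$ is piecewise quadratic with at most $9|N_t(j)|$ breakpoints, so it can be maximized over the grid by sorting and scanning them. The expected total work is $O(nm\log m)$ arithmetic operations, whatever the value of $r$.

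A coordinator with a narrow broadcast channel cannot improve the rates. When $m$ is polylogarithmic, the common string in Theorem 4.1 is long enough to hold a histogram of all scores, with polylogarithmically many bins, after every round.

WRE also has an online form. If comparisons arrive at independent uniform times in $[0,1]$, the rounds can be taken to be consecutive time intervals of lengths $\alpha_1,\dots,\alpha_r$. Each comparison is then added to two objectives on arrival, and Theorem 5.1 applies unchanged.

## 7. Conclusions

We characterized how accurately $r$ rounds of local computation can rank objects from random comparisons. The bounds match up to absolute constants for both the Kendall tau distance and the largest displacement. For fixed $r$, the Kendall tau bounds also match in the leading constant.

The results assume a known, uniform noise level and a sparse graph. The sparsity conditions include the regimes $m=\Theta(1)$ and $m=\Theta(\log n)$ of Wauthier et al. (2013), but we do not determine the tradeoff once views contain many cycles. The constants of WRE have not been optimized, and we have not evaluated it experimentally.

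## References

Baranwal, A. R. The value of depth in message passing on sparse graphs: A Kesten-Stigum dichotomy. arXiv:2607.16676, 2026.

Braverman, M. and Mossel, E. Noisy sorting without resampling. In *SODA*, 2008.

Braverman, M., Mao, J., and Weinberg, S. M. Parallel algorithms for select and partition with noisy comparisons. In *STOC*, 2016.

Cantwell, G. T. and Moore, C. Belief propagation for permutations, rankings, and partial orders. *Physical Review E*, 105, 2022.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

Graf, M., Carpentier, A., and Verzelen, N. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356, 2024.

Horowitz, J. L. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60, 1992.

Ibragimov, I. A. and Has'minskii, R. Z. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

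Kunisky, D., Spielman, D. A., and Yu, X. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024a.

Kunisky, D., Spielman, D. A., Wein, A. S., and Yu, X. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885, 2024b.

Linial, N. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21, 1992.

Mao, C., Weed, J., and Rigollet, P. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

Montanari, A. Finding one community in a sparse graph. *Journal of Statistical Physics*, 161, 2015.

Valiant, L. G. Parallelism in comparison problems. *SIAM Journal on Computing*, 4, 1975.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Wauthier, F. L., Jordan, M. I., and Jojic, N. Efficient ranking from pairwise comparisons. In *ICML*, 2013.

---

# Supplementary Material

## A. Proofs for Section 4

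### A.1. The tree model

Generate a uniform $\pi^*$ by sorting independent uniform positions $X_1,\dots,X_n\in[0,1]$. In the *tree model of depth $r$*, each vertex at depth less than $r$ has $\mathrm{Poisson}(m)$ children. Positions are independent and uniform, and edges carry noisy comparisons as in Section 2. The observation $O$ consists of the tree and the outcomes.

**Lemma A.1.** *Let $D\ge m$. The graphs underlying the $r$-views of $N$ given objects can be coupled with $N$ independent Poisson trees so that they are disjoint and have the shapes of those trees, except with probability at most $N(2m)^r/D+3D^2m/n$.*

*Proof.* The Poisson forest has expected size at most $N(r+1)m^r\le N(2m)^r$. It therefore exceeds size $D$ with probability at most $N(2m)^r/D$. Explore $G$ breadth first from the $N$ objects while at most $D$ vertices have been found. Each explored vertex has a new edge to an already found vertex with probability at most $Dm/n$. Its number of new neighbors is binomial, and is within total variation distance $(Dm+m^2)/n$ of $\mathrm{Poisson}(m)$. Sum over at most $D$ vertices. ∎

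At depth $r$, let $Q$ be the law of $O$, and let $P_x$ be its law given root position $x$. In tree calculations, $\mathbb E$ and $\mathbb E_x$ denote the corresponding expectations. The posterior density of the root is $f(x)=dP_x/dQ$, and $F$ is its distribution function. Thus $\mathbb E_x[\,\cdot\,]=\mathbb E[f(x)\,\cdot\,]$ and $\mathbb EF(x)=x$. For $y=\pm1$ put
$$a_y(x)=\tfrac12\big(1+\theta y(2F(x)-1)\big).$$
Direct calculation gives
$$a_+\ge F/2,\qquad a_-\ge(1-F)/2,\qquad a_+a_-=V(F)\ge F(1-F). \tag{3}$$

Consider a root at $x$ in the tree of depth $r+1$. The pairs $(O_i,y_i)$ of its children form a Poisson process with intensity $m\,Q(dO)\,a_y(x)$, whose total mass is $m$. Its posterior density is therefore proportional to $\prod_ia_{y_i}(x;O_i)$. Since $f=1$ at depth zero, every $f$ is a polynomial that is positive on $(0,1)$. This also shows that PRE computes the posterior mean on a tree.

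Define $I_r(x)=\mathbb E[f'(x)^2/f(x)]$. The derivative of the log-likelihood at depth $r+1$ is a Poisson sum of terms $\theta yf(x)/a_y(x)$, and it has mean zero. Its variance is
$$I_{r+1}(x)=M\,\mathbb E\Big[\frac{f(x)^2}{a_+(x)}+\frac{f(x)^2}{a_-(x)}\Big]\le M\,\mathbb E\Big[\frac{f(x)^2}{F(x)}+\frac{f(x)^2}{1-F(x)}\Big]. \tag{4}$$
Here and in (5), the right side refers to depth $r$. By the exponential formula for Poisson processes, the affinity $\int\sqrt{dP_x\,dP_{x'}}$ at depth $r+1$ equals $e^{-H_{r+1}(x,x')}$, where
$$H_{r+1}(x,x')=\frac m2\,\mathbb E\sum_y\Big(\sqrt{a_y(x)}-\sqrt{a_y(x')}\Big)^2. \tag{5}$$

### A.2. Proof of Lemma 4.2

We use induction, starting from $I_0=0$. Let $\rho=\min(x,1-x)$ and $0<\Delta<\rho$. Put
$$B=F(x)-F(x-\Delta)\le F(x),\qquad W=\int_{x-\Delta}^xf'^2/f .$$
The density $f$ equals $B/\Delta$ somewhere in $[x-\Delta,x]$. By Cauchy–Schwarz,
$$f(x)\le \frac B\Delta+\int_{x-\Delta}^x|f'|\le \frac B\Delta+\sqrt{BW}. \tag{6}$$
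Hence $f(x)^2/F(x)\le2B/\Delta^2+2W$, and $\mathbb EB=\Delta$. The same argument on $[x,x+\Delta]$ bounds $f(x)^2/(1-F(x))$. Now (4) gives
$$I_{r+1}(x)\le M\Big(\frac4\Delta+2\int_{x-\Delta}^{x+\Delta}I_r\Big).$$
Take $\Delta=\varepsilon_r\rho/8$. By induction, $I_r\le128/(\varepsilon_r^2\rho)$ on the interval of integration. Using $\rho\le1/2$ and (1),
$$I_{r+1}(x)\le M\Big(\frac{32}{\varepsilon_r\rho}+\frac{64}{\varepsilon_r}\Big)\le\frac{64}{\varepsilon_{r+1}^2\rho}.\qquad∎$$

### A.3. Proof of Theorem 4.1

**One pair.** Let $\frac14\le x<x'\le\frac34$. Cauchy–Schwarz in (5), together with the equality in (4), gives $H_r(x,x')\le\frac{x'-x}8\int_x^{x'}I_r$. Also, by (3),
$$\Big(\sqrt{a_y(x)}-\sqrt{a_y(x')}\Big)^2\le\frac{\theta^2(F(x')-F(x))^2}{\max(a_y(x),a_y(x'))}\le2\theta^2(F(x')-F(x)).$$
With Lemma 4.2, these two bounds yield
$$H_r(x,x')\le\min\big\{32(x'-x)^2/\varepsilon_r^2,\ 2M(x'-x)\big\}.$$

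Consider any rule that orders the roots of two independent trees. For $d\le1/8$, call the pair *bad* if it is misordered and its positions differ by at least $d$. With probability $d/2$, the smaller position lies in $[\frac14,\frac12]$ and the gap lies in $[d,2d]$.

Given the unordered positions $\{x,x'\}$, the rule must distinguish $P_x\otimes P_{x'}$ from $P_{x'}\otimes P_x$. These laws have affinity $e^{-2H_r}$. The inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ shows that the rule errs with probability at least $\frac14e^{-4H_r}$. The smallest probability $\beta$ of a bad pair, over all rules, therefore satisfies
$$\beta\ge\frac d8\exp\big(-\min\{512d^2/\varepsilon_r^2,\ 16Md\}\big). \tag{7}$$
We use two values of $d$:
$$d_1=\frac{\varepsilon_r}8,\qquad d_2=\frac1{1600}\min\Big\{1,\max\Big(\varepsilon_r\sqrt{\log n},\frac{\log n}M\Big)\Big\}\ge c\,\nu_r.$$
For $d_1$ we get $\beta\ge c\,\varepsilon_r$, and for $d_2$ we get $\beta\ge d_2n^{-1/100}/8$. Since $M\le n^{1/8}$, both cases have $d\ge cn^{-1/8}$ and $\beta\ge cn^{-0.135}$.

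**Many pairs.** Fix $L=\lceil n^{1/4}\rceil$ disjoint pairs of objects. The coupling of Lemma A.1, with $N=2L$ and $D=n^{2/5}$, succeeds with probability $1-o(1)$. Let $\beta_l$ be the smallest conditional probability that pair $l$ is bad, given the shapes of its two Poisson trees. The $\beta_l$ are independent, lie in $[0,1]$ and have mean $\beta$. By Chernoff's bound, $\sum_l\beta_l\ge L\beta/2$ with probability $1-o(1)$.

Condition on $G$, the coupling and the seed, with both of these events holding. Fix a value of the common string. The views are disjoint, so the pairs are independently bad, with probabilities at least $\beta_l$. Fewer than $L\beta/4$ are bad with probability at most $e^{-L\beta/16}$. Since $L\beta\ge cn^{0.115}$, we can take a union bound over all values of the string. With probability $1-o(1)$, at least $L\beta/4$ pairs are bad however the string is chosen.

For $d=d_1$, the expected fraction of inversions among the $L$ pairs is thus at least $c\,\varepsilon_r$. Averaging over the choice of pairs proves the first claim.

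For $d=d_2$, some inverted pair has positions at least $d_2$ apart. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j|\pi^*(j)/n-X_j|\le d_2/4$ with probability $1-o(1)$. The true ranks of the pair then differ by at least $nd_2/2$, so one of its objects is displaced by at least $nd_2/4$. ∎

## B. Proofs for Section 5.1

We use the following case of Finner's (1992) inequality. Suppose that $Y_i\ge0$ are functions of independent variables, and that each variable affects at most two of the $Y_i$. Then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^2)^{1/2}$. Applied to exponential moments, this shows that Bernstein's inequality holds for sums with this dependence structure, with its exponent halved.

### B.1. The parameters

Write $m_t=\alpha_tm$, $M_t=\alpha_tM$, $\ell_t=Mh_t$ and $\ell_0=M$. The definitions give
$$\ell_{t-1}\le\ell_t^2\le(2A)^{r-t+2}\ell_{t-1}.$$
It follows that $1\le\ell_t\le(2A)^{r+1}\sqrt M$ for $t\ge1$. Since $\sum_{k\ge1}(k+1)2^{-k}=3$, it also follows that
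$$h_r\le(2A)^3\varepsilon_r. \tag{8}$$
Because $r\le\lceil\log_2\log_2M\rceil$, we can choose $M_0$ so that $M_1\ge1$ and $w_t\le\frac12$ for all $t\ge2$. For $t\ge2$ we also have $(w_t/h_t)^2=M_tw_t\ge A^2/2$. Taking $A\ge40$ gives
$$w_t\ge24h_t\ \ (t\ge2),\qquad h_t\ge1/M_t\ge n^{-1/2},\qquad \tau_t(v)\ge v/h_t-1. \tag{9}$$

### B.2. Proof of Lemma 5.2

Given $\mathcal F_{t-1}$, each pair not yet used enters round $t$ independently, with probability
$$q_t=\frac{m_t}{n-\sum_{s<t}m_s}\in\Big[\frac{m_t}n,\frac{2m_t}n\Big].$$

For $t=1$, let $E_1$ be the whole space and let $g_1(x)=x$. Before clipping, $z_j^1$ has mean $x_j$, variance at most $1/(4M_1)$, and independent summands bounded by $1/(2M_1)$. Bernstein's inequality gives claim 2.

Let $t\ge2$ and work on $E_{t-1}$. Abbreviate $g=g_{t-1}$, $z_i=z_i^{t-1}$, $h=h_{t-1}$, $w=w_t$, $K=K_t$ and $\Psi=\Psi_t$. Put $\gamma=h/w=A^{-(r-t+2)}$, so that $|g'-1|\le\gamma$ almost everywhere. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathcal F_{t-2}$.

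**Step 1: the new distortion.** For $k\in\mathbb Z$ and $\xi\in(x_i+k-\frac1{2n},\,x_i+k+\frac1{2n}]$, set $Z(\xi)=z_i+k$. By induction and (9),
$$\mathbb P'(|Z(\xi)-g(\xi)|\ge v)\le Ce^{-cv/h}.$$
For a compactly supported Lipschitz function $\varphi$,
$$|\varphi(Z(\xi))-\varphi(g(\xi))|\le\int|\varphi'(v)|\,\mathbf 1\{|Z(\xi)-g(\xi)|\ge|v-g(\xi)|\}\,dv .$$
Take expectations, integrate over $\xi$, and use $g'\ge\frac12$. This gives
$$\int\big|\mathbb E'\varphi(Z(\xi))-\varphi(g(\xi))g'(\xi)\big|\,d\xi\le Ch\|\varphi'\|_1+2\gamma\|\varphi\|_1. \tag{10}$$

Let $\Gamma(\xi,u)=\mathbb E'K(u-Z(\xi))-K(u-g(\xi))g'(\xi)$. There is a constant $C_1$, depending only on $C_0$ and $c_0$, such that $\chi=C_1\gamma$ satisfies
$$|\Gamma|\le\chi,\qquad\int|\Gamma(\xi,u)|\,d\xi\le\chi w,\qquad\int|\Gamma(\xi,u)-\Gamma(\xi,u')|\,d\xi\le\chi|u-u'|.$$
The first bound holds because $K$ is $1/w$-Lipschitz and at most one. The second is (10) for $\varphi=K(u-\cdot)$, which has $\|\varphi'\|_1=2$ and $\|\varphi\|_1=w$. The third is (10) for $\varphi=K(u-\cdot)-K(u'-\cdot)$, which has $\|\varphi'\|_1\le4|u-u'|/w$ and $\|\varphi\|_1\le2|u-u'|$.

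Choose $A\ge\max(40,1+5C_1)$, so that $\chi\le\frac18$. Define
$$\mu(x,u)=\int\operatorname{sgn}(x-\xi)\,\mathbb E'K(u-Z(\xi))\,d\xi=2\Psi(g(x)-u)+R(x,u),$$
where $R(x,u)=\int\operatorname{sgn}(x-\xi)\Gamma(\xi,u)\,d\xi$. The remainder $R$ is bounded by $\chi w$. It is $2\chi$-Lipschitz in $x$ and $\chi$-Lipschitz in $u$, and it satisfies $R(x+1,u+1)=R(x,u)$. Moreover $\mu(\infty,u)\le2w$.

On $|u-g(x)|\le w/2$, the function $\mu(x,\cdot)$ decreases at rate at least $\frac12$. Outside this interval $|2\Psi(g(x)-u)|\ge3w/4$, so $\mu$ has the sign of $g(x)-u$ and magnitude at least $w/2$. Thus $\mu(x,\cdot)$ has a unique zero $g_t(x)=g(x)+b(x)$, with $|b(x)|\le w/2$, and
$$\operatorname{sgn}(g_t(x)-u)\,\mu(x,u)\ge\tfrac12\min(|u-g_t(x)|,w). \tag{11}$$
The function $b$ has period one and solves $2\Psi(b(x))=R(x,g(x)+b(x))$. Since $2\Psi$ has slope at least one on $[-w/2,w/2]$, we get $|b|\le\chi w$ and
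$$|b(x)-b(x')|\le4\chi|x-x'|+\chi|b(x)-b(x')|.$$
Hence $b$ is $5\chi$-Lipschitz. Claim 1 follows from $\gamma+5\chi\le A\gamma$.

**Step 2: the good event.** Define $\hat\mu$ as $\mu$ without the expectation. For $x\in\{x_1,\dots,x_n,\infty\}$,
$$\hat\mu(x,u)=\frac1n\sum_iY_i,\qquad Y_i=\sum_{k\in\mathbb Z}\operatorname{sgn}(x-x_i-k)K(u-z_i-k).$$
Since $w\le\frac12$, each $Y_i$ is bounded by one and is $1/w$-Lipschitz in $u$. Also $\sum_i\mathbb E'Y_i^2\le n\mu(\infty,u)\le2nw$. Given $\mathcal F_{t-2}$, each pair affects at most two of the $z_i$. The dependent form of Bernstein's inequality gives
$$\mathbb P'\big(|\hat\mu(x,u)-\mu(x,u)|\ge h_t\big)\le2e^{-cnh_t^2/w}=2e^{-cn/M_t}\le2e^{-c\sqrt n}.$$

Let $E_t$ be the part of $E_{t-1}$ on which both of the following hold:

- $|\hat\mu(x,u)-\mu(x,u)|\le3h_t$ for all the above $x$ and all $u\in[-\frac14,\frac54]$;
- every object has at most $2\sqrt n$ comparisons in rounds before $t$.

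For the first condition, take a union bound over a net in $u$ of spacing $1/n$ and use (9). For the second, use Chernoff's bound. Together they give $\mathbb P(E_{t-1}\setminus E_t)\le n^{-5}$ for $n\ge n_0$.

**Step 3: the new scores.** Condition on $\mathcal F_{t-1}$ and work on $E_t$. For $u\in[-\frac14,\frac54]$, only $k\in\{-1,0,1\}$ contribute to $Y_i$. The mean of $S_j'(u)$ is therefore $\theta q_t\sum_iY_i$ at $x=x_j$, where the sum omits $j$ and its earlier opponents. At most $2\sqrt n+1\le3nh_t$ terms are omitted, so
$$\big|\mathbb E[S_j'(u)\mid\mathcal F_{t-1}]-\theta q_tn\,\mu(x_j,u)\big|\le6\theta q_tnh_t. \tag{12}$$

Let $u_0$ be the first point of $h_t\mathbb Z$ at or above $g_t(x_j)+24h_t$. If $z_j^t=u_0+d$ with $d>0$, then both points are in the search range and $S_j(u_0+d)-S_j(u_0)\ge0$. By (9), (11) and (12), the mean of this difference is at most
$$-\frac{\theta m_t}4\int_0^d\min(s,w)\,ds\le-\frac{\theta m_t}8\,d\min(d,w).$$
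The difference is a sum of independent terms, and term $i$ is bounded in magnitude by
$$\psi_i=\int_{u_0}^{u_0+d}\sum_kK(u-z_i-k)\,du\le3\min(d,w).$$
Since $\hat\mu(\infty,u)\le3w$, we have $\sum_i\psi_i\le3nwd$. The variance is thus at most $q_t\sum_i\psi_i^2\le18m_twd\min(d,w)$. Bernstein's inequality and $\theta m_t\ge M_t$ give
$$\mathbb P(z_j^t=u_0+d\mid\mathcal F_{t-1})\le e^{-cM_td\min(d,w)/w}=e^{-c\tau_t(d)}.$$

For $v\ge50h_t$, the event $z_j^t\ge g_t(x_j)+v$ forces $d\ge v/2$. Summing over these $d\in h_t\mathbb N$, and using (9) and $\tau_t(v/2)\ge\tau_t(v)/4$, bounds its probability by $Ce^{-c\tau_t(v)}$. The lower tail is symmetric. For $v<50h_t$ we have $\tau_t(v)\le2500$, and the bound holds after enlarging $C$.

The constants in this step and in the case $t=1$ do not depend on $C_0$, $c_0$ or $A$. We may therefore fix $C_0$ and $c_0$ first, then $A$, then $M_0$. This proves claim 2. ∎

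### B.3. Proof of Theorem 5.1

On $E_r$, let $e_j=|z_j^r-g_r(x_j)|$. The slope of $g_r$ is at least $\frac12$, so an inverted pair has $e_i+e_j\ge|x_i-x_j|/2$. By Lemma 5.2 and (9),
$$\mathbb E\operatorname{inv}(\hat\pi)\le n\sum_{k\ge1}Ce^{-ck/(nh_r)}+rn^{-3}\le Cn^2h_r .$$
With (8), this proves the first claim.

Next take $v=C(h_r\sqrt{\log n}+\log(n)/M)$, and recall that $\alpha_r=\frac12$. By Lemma 5.2 and a union bound, with probability at least $1-n^{-3}$ the event $E_r$ holds and all $e_j\le v$. Then only pairs whose true ranks differ by at most $4vn$ can be inverted. No object is displaced by more than $\min(4vn,n)\le C\nu_rn$. ∎

## C. Proof of Theorem 5.4

We work in the tree model with $m\to\infty$. Constants may now depend on $p$ and the depth, and in Sections C.2 and C.3 also on $x$. Solving (2) gives
$$\sigma_r(x)=\varepsilon_r\,J^{-(1-2^{1-r})}\,V(x)^{2^{-r}},$$
so $\sigma_r(x)/\varepsilon_r$ does not depend on $m$. We follow the classical route from local asymptotic normality to posterior normality (Ibragimov & Has'minskii, 1981; van der Vaart, 1998). The laws of the subtrees change with $m$, so we verify each step.

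### C.1. A preliminary estimator

We claim that at each depth $r$ there is an estimator $T$ with
$$P_x(|T-x|\ge v)\le Ce^{-cv/\varepsilon_r}\quad\text{for all }x\in[0,1],\ v\ge0. \tag{13}$$
This is trivial for $r=0$. Assume it at depth $r$, and let $x'=x+d$ with $d>0$. Let $\mathcal A$ be the event that $T$ is within $C'\varepsilon_r$ of $[x,x']$. For a large constant $C'$, (13) gives
$$\mathbb E[(F(x')-F(x))\mathbf 1_{\mathcal A}]=\int_x^{x'}P_z(\mathcal A)\,dz\ge\frac d2,\qquad Q(\mathcal A)\le C(d+\varepsilon_r).$$
By (5), Cauchy–Schwarz and (1), whenever $d\ge\varepsilon_{r+1}$,
$$H_{r+1}(x,x')\ge\frac M4\,\mathbb E(F(x')-F(x))^2\ge\frac{cMd^2}{d+\varepsilon_r}\ge\frac{cd}{\varepsilon_{r+1}}.$$

At depth $r+1$, let $T$ maximize the likelihood over $\varepsilon_{r+1}\mathbb Z\cap(0,1)$. Let $u_0<u_1$ be grid points with $u_0\ge x$. Apply Markov's inequality to the square root of their likelihood ratio:
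$$P_x(T=u_1)\le\exp\Big(m\,\mathbb E\sum_ya_y(x)\Big[\sqrt{a_y(u_1)/a_y(u_0)}-1\Big]\Big)\le e^{-H_{r+1}(u_0,u_1)}.$$
The last step replaces $a_y(x)$ by $a_y(u_0)$. This can only increase the sum, because $a_+$ is increasing and $a_-$ is decreasing. Take $u_0$ to be the first grid point at or above $x$, and sum over $u_1$. The other tail is symmetric, which proves (13) at depth $r+1$.

### C.2. From likelihood ratios to posteriors

Fix $x\in(0,1)$ and $r\ge1$, and write $\sigma=\sigma_r(x)$. Let $\Lambda(u)=f(x+\sigma u)/f(x)$, with $f=0$ outside $[0,1]$. In Section C.3 we prove the following statement by induction.

**(N$_r$)** *Under $P_x$, the finite-dimensional distributions of $\Lambda(u)$ converge to those of $e^{uZ-u^2/2}$, where $Z$ is standard normal.*

We first derive a consequence. For fixed $B$, Lemma 4.2 gives
$$\mathbb E_x\int_{-B}^B\big((\sqrt\Lambda)'\big)^2\,du=\frac{\sigma^2}4\int_{-B}^BI_r(x+\sigma u)\,du=O(1).$$
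Since $\Lambda(0)=1$, the process $\Lambda$ is tight in $C[-B,B]$. For the tails, (13) gives $P_x(|T-x|>B\sigma/2)\le Ce^{-cB}$ and
$$\mathbb E_x\Big[\mathbf 1\{|T-x|\le B\sigma/2\}\int_{|u|>B}|u|\Lambda(u)\,du\Big]\le\int_{|u|>B}C|u|e^{-c|u|}\,du .$$
Here we used that multiplying by $\Lambda(u)$ changes $P_x$ into $P_{x+\sigma u}$. Both bounds vanish as $B\to\infty$. Therefore (N$_r$) implies
$$\sigma f(x+\sigma u)=\frac{\Lambda(u)}{\int\Lambda}\ \longrightarrow\ \phi(u-Z) \tag{14}$$
in law under $P_x$. The convergence holds locally uniformly and in $L^1((1+|u|)\,du)$.

### C.3. The induction

We prove (N$_{r+1}$) for $r\ge0$, assuming (N$_r$) when $r\ge1$. Write $\varepsilon=\varepsilon_r$ and $s=\sigma_{r+1}(x)$. Then $s/\varepsilon\to0$, and $Ms^2/\varepsilon$ is constant. At depth $r$, put $U_y=\varepsilon f/a_y$.

**Uniform integrability.** For all large $L$, uniformly in $m$ and in $x'$ near $x$,
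$$\mathbb E_{x'}\big[U_y(x')\mathbf 1\{U_y(x')>L\}\big]\le C/L. \tag{15}$$
To see this for $y=+1$, use (6) at $x'$ with $\Delta=4\varepsilon/L$. By (3), $U_+\le2\varepsilon f/F$, so $U_+>L$ implies $f>2F/\Delta$. Then (6) gives $f^2/F\le4W$. The left side of (15) is thus at most $8\varepsilon\,\mathbb EW$, and $\mathbb EW\le C\Delta/\varepsilon^2$ by Lemma 4.2. The case $y=-1$ is symmetric.

**Fisher information.** By (4),
$$s^2I_{r+1}(x)=\frac{Ms^2}\varepsilon\sum_y\mathbb E_xU_y(x)=Ms^2\,\mathbb E_x\frac{f(x)}{V(F(x))}\ \longrightarrow\ 1. \tag{16}$$
For $r=0$ this is an identity. For $r\ge1$, (14) shows that $(\sigma_r(x)f(x),F(x))$ converges in law to $(\phi(Z),\Phi(-Z))$. By (15), the last expectation in (16) is then $(J+o(1))/\sigma_r(x)$, and (2) gives the limit.

**Continuity in quadratic mean.** For fixed $u$, we claim that
$$\sup_{|x'-x|\le s|u|}\mathbb E\Big(\sqrt{f(x')U_y(x')}-\sqrt{f(x)U_y(x)}\Big)^2\to0. \tag{17}$$
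By (15), replacing $U_y$ with $\bar U=\min(U_y,L)$ changes each square root by at most $\sqrt{C/L}$ in $L^2(Q)$. After this replacement, the difference is at most
$$\sqrt L\,\Big|\sqrt{f(x')}-\sqrt{f(x)}\Big|+\sqrt{f(x)}\,\Big|\sqrt{\bar U(x')}-\sqrt{\bar U(x)}\Big|.$$
By Lemma 4.2, the first term has second moment $O(Ls^2/\varepsilon^2)\to0$.

The second moment of the second term is the $P_x$-expectation of a variable bounded by $L$. This variable tends to zero in probability, uniformly in $x'$. Indeed, for $r\ge1$, (14) shows that $v\mapsto U_y(x+\sigma_r(x)v)$ converges locally uniformly in law to a continuous process, while $x'-x=o(\sigma_r(x))$. For $r=0$, $U_y$ is a fixed function that is continuous at $x$. Letting $L\to\infty$ proves (17).

**The likelihood expansion.** Let $\lambda=m\,Q(dO)\,a_y(x)$ be the intensity of the children's pairs $(O_i,y_i)$. Define
$$\omega=\sqrt{\frac{a_y(x+su)}{a_y(x)}}-1,\qquad \zeta=\frac{\theta ys}\varepsilon\,U_y(x).$$
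We have $\int\zeta\,d\lambda=0$, and $\int\zeta^2d\lambda\to1$ by (16). Since $\varepsilon/s\to\infty$, (15) gives the Lindeberg condition $\int\zeta^2\mathbf 1\{|\zeta|>\delta\}\,d\lambda\to0$ for each $\delta>0$. It follows that $\sum_i\zeta_i$ converges in law to $Z$, and that $\sum_i\zeta_i^2\to1$ and $\max_i|\zeta_i|\to0$ in probability.

Next, $(\sqrt{a_y})'=\theta y\sqrt{fU_y}/(2\sqrt\varepsilon)$. Integrating from $x$ to $x+su$ and applying (17) gives $\int(\omega-u\zeta/2)^2d\lambda\to0$. Because $a_++a_-=1$, we also have $\int\omega\,d\lambda=-\frac12\int\omega^2d\lambda\to-u^2/8$. Hence
$$\sum_i\omega_i=\frac u2\sum_i\zeta_i-\frac{u^2}8+o_P(1),\qquad\sum_i\omega_i^2=\frac{u^2}4+o_P(1),\qquad\max_i|\omega_i|=o_P(1).$$
The log-likelihood ratio at depth $r+1$ is therefore
$$2\sum_i\log(1+\omega_i)=u\sum_i\zeta_i-\frac{u^2}2+o_P(1).$$
This proves (N$_{r+1}$).

### C.4. The risk

Take two independent trees of depth $r$, with roots at $X=x$ and $X'=x+\sigma_r(x)u$, where $u\ne0$. The likelihood ratio $\Lambda(u)$ converges jointly with (14), and its limit has mean one. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $P_{x+\sigma_r(x)u}$ is obtained by reweighting with $e^{uZ-u^2/2}$. The two rescaled posteriors thus converge to $N(Z,1)$ and $N(u+Z',1)$, with $Z$ and $Z'$ independent standard normals.

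Consider the Bayes rule, which chooses the more probable order, and the rule that compares posterior means. In the limit, both decide according to the sign of $u+Z'-Z$. Both therefore err with probability tending to $\Phi(-|u|/\sqrt2)$. Moreover,
$$\int_0^1\frac{\sigma_r(x)}{\varepsilon_r}\int_{\mathbb R}\Phi(-|u|/\sqrt2)\,du\,dx=\frac2{\sqrt\pi}\int_0^1\frac{\sigma_r(x)}{\varepsilon_r}\,dx=\kappa_r(p).$$
Now let $X$ and $X'$ be independent and uniform. By Fatou's lemma, the Bayes rule errs with probability at least $(\kappa_r(p)-o(1))\varepsilon_r$. The same is then true of every rule.

For the posterior mean $\hat X$, dominated convergence bounds the contribution of $|X-X'|\le B\varepsilon_r$ by $(\kappa_r(p)+o(1))\varepsilon_r$. By (13), $\mathbb E(\hat X-X)^2\le\mathbb E(T-X)^2\le C\varepsilon_r^2$. An inversion requires one of the two estimates to err by at least $|X-X'|/2$. The remaining contribution is therefore at most
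$$4\int_{B\varepsilon_r}^\infty\mathbb P(|\hat X-X|\ge v/2)\,dv\le C\varepsilon_r/B .$$
Letting $B\to\infty$ shows that comparing posterior means errs with probability $(\kappa_r(p)+o(1))\varepsilon_r$.

Finally, apply Lemma A.1 to each pair of objects, with $N=2$ and $D=n^{1/3}$. The coupling fails with probability at most $5n^{-5/24}=o(\varepsilon_r)$. The rest of $G$ and the seed are independent of the positions and the noise, so both bounds transfer to $r$-round algorithms under a uniform $\pi^*$. The worst-case risk of any algorithm is at least its average risk. PRE treats the objects symmetrically, so its risk is the same for every $\pi^*$. ∎
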